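# The Exact Logical Expressiveness of Higher-Order Topological Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological neural networks (TNNs) pass messages between the cells of a combinatorial complex. Akbari, Souza and Garg (2026) model their higher-order variants by the $k$-CCWL test, and state that it is equivalent to the pair-counting logic $\mathsf{TC}_{k+2}$ and to a $(k+2)$-pebble game. We show that this equivalence fails for every $k\ge2$, already on uncolored graphs, and we replace it by an exact theory. Our tests color $k$-tuples of cells, aggregate over $r$ further cells, and substitute up to $s$ of these jointly. For every $(k,r,s)$ we give a logic and a game that match the test round by round on all complexes. The logic also defines exactly the classifiers computed by the corresponding TNNs with bounded aggregation. Here $k$-CCWL is $(k,2,1)$, whereas $\mathsf{TC}_{k+2}$ is $(k,2,2)$. We determine the entire expressiveness order:
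$$(k,r,s)\preceq(k',r',s')\iff k\le k',\quad k+r\le k'+r',\quad \min(s,\,k+r-k')\le s'.$$
We also find the exact number of variables that classical counting logic needs to simulate each test on $d$-dimensional simplicial complexes. It is $(d+1)(k+1)$ for $k$-CCWL and $(d+1)(k+2)$ for $\mathsf{TC}_{k+2}$.

## 1 Introduction

The expressive power of graph neural networks is usually measured against the Weisfeiler–Leman (WL) hierarchy (Xu et al., 2019; Morris et al., 2019). This scale is useful because $k$-WL has exact descriptions by a counting logic and a pebble game (Cai et al., 1992). Logic also helps to describe which classifiers a single network can compute on inputs of all sizes (Barceló et al., 2020).

Topological neural networks extend message passing to cell complexes and combinatorial complexes (Bodnar et al., 2021; Hajij et al., 2023). Akbari, Souza and Garg (2026), cited below as [ASG], proposed a corresponding scale. They introduced the $k$-CCWL test, a logic $\mathsf{TC}_k$ that counts pairs of cells, and a topological pebble game. Their main theorem asserts, for $k\geq 2$,
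$$k\text{-CCWL}\ \equiv\ \mathsf{TC}_{k+2}\ \equiv\ \text{topological }(k+2)\text{-pebble game}.\tag{1}$$

The first equivalence in (1) is false. To update a tuple, $k$-CCWL inspects two further cells $\alpha,\beta$, but it substitutes them into the tuple one at a time. It sees the atomic relations between $\alpha$ and $\beta$, but reads no previously computed color involving both. A formula of $\mathsf{TC}_{k+2}$ can state a quantified property of both cells. We make this difference a parameter and determine its effect.

Refinement with several new elements per step has been studied on graphs. Dawar and Vagnozzi (2020) showed that it gives the WL hierarchy up to a change of dimension. Feng et al. (2023) introduced $(k,t)$-FWL, which uses all joint substitutions and nested multisets, and showed that it grows strictly in each parameter. Our tests with maximal $s$ use their substitutions with a single multiset. Zhou and Zhang (2024) analyze a broad class of such tests through games and homomorphism counts. In other directions, Raßmann et al. (2024) compare counting logics with restricted requantification, and Aivasiliotis et al. (2026) study refinement on tuples of hyperedges.

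Our equivalence proofs follow the pattern of Cai et al. (1992). Our separations use their parity construction, with the robber strategy of Dawar and Richerby (2007). The new contributions are the parameter $s$, the refutation of (1), the complete order, and the exact simulation costs.

### 1.1 Contributions

- **Section 3.** *Algorithm.* We define $(k,r,s)$-CCWL, compare every two such tests (Theorem 3.2), and compute their exact cost on simplicial complexes (Theorem 3.3). On graphs, $k$-CCWL is incomparable with $j$-WL for all $k<j\le2k$ (Corollary 3.4).
- **Section 4.** *Logic.* We give the exact logic of each test (Theorem 4.2). It characterizes the classifiers of bounded TNNs uniformly over all input sizes (Theorem 4.3).
- **Section 5.** *Game.* We give the exact game of each test (Theorem 5.1). This yields the corrected form of (1), with no uniformity assumption and no anchor cell (Corollary 5.2). Theorem 5.3 refutes (1) itself.

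Each row of the following table is strictly more expressive than the row above it.

| Test on cells | $(k,r,s)$ | Exact logic on cells | Vertex variables needed in dimension $d$ |
|---|---|---|---|
| $k$-WL | $(k,1,1)$ | $\mathsf C_{k+1}$ | $(d+1)(k+1)$ |
| $k$-CCWL | $(k,2,1)$ | $\mathsf{TC}[k,2,1]$ | $(d+1)(k+1)$ |
| $k$-CCWL with joint substitution | $(k,2,2)$ | $\mathsf{TC}_{k+2}$ | $(d+1)(k+2)$ |
| $(k+1)$-WL | $(k+1,1,1)$ | $\mathsf C_{k+2}$ | $(d+1)(k+2)$ |

## 2 Background

**Combinatorial complexes.** An attributed combinatorial complex (ACC) is a tuple $(S,\mathcal X,\mathrm{rk},c)$. Here $S$ is a finite nonempty set, and the cell set $\mathcal X$ consists of nonempty subsets of $S$, including all singletons. The rank $\mathrm{rk}:\mathcal X\to\{0,\dots,\rho\}$ is monotone under inclusion, and $c:\mathcal X\to\{0,1\}^\ell$ assigns attributes. The constants $\rho,\ell$ are arbitrary.

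The *atoms* are equality, rank predicates $R_j$, attribute bits $P_i$, and four binary relations:

- $E^B(x,y)$ holds if $y\subset x$ and $\mathrm{rk}(y)=\mathrm{rk}(x)-1$. The relation $E^C$ is its converse.
- $E^\downarrow(x,y)$ holds if some $z$ satisfies $E^B(x,z)$ and $E^B(y,z)$.
- $E^\uparrow(x,y)$ holds if some $z$ satisfies $E^C(x,z)$ and $E^C(y,z)$.

The *atomic type* $\operatorname{atp}(\mathbf x)$ records all atoms true of the entries of $\mathbf x$, including those with a repeated argument.

**The $k$-CCWL test.** For $k\ge2$, the test of [ASG] starts from the atomic types of $k$-tuples of cells. Each round appends to the color $\chi(\mathbf x)$ the multiset
$$\Big\{\!\!\Big\{\big(\operatorname{atp}(\mathbf x\alpha\beta),\ (\chi(\mathbf x[\alpha/i]),\chi(\mathbf x[\beta/i]))_{i=1}^k\big):\alpha,\beta\in\mathcal X\Big\}\!\!\Big\},\tag{2}$$
where $\mathbf x[\alpha/i]$ has $\alpha$ in position $i$. Before comparing complexes, [ASG] add an *anchor*: a new $0$-cell joined to all $0$-cells by new $1$-cells, with new attributes on the added cells. Their global result assumes *uniformity*, meaning that every cell is linked to a $0$-cell by a chain of adjacencies.

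**Counting logic.** The logic $\mathsf C_m$ has $m$ variables and quantifiers $\exists^Nx$, read "at least $N$". We write $\exists$ for $\exists^1$. Two colored graphs are distinguished by $j$-WL if and only if they disagree on a $\mathsf C_{j+1}$ sentence (Cai et al., 1992). The logic $\mathsf{TC}_m$ has $m$ variables ranging over cells. Its only quantifiers are $\exists^N(x_i,x_j)$ with $i\neq j$, which count pairs.

**Simplicial complexes.** A *$d$-complex* is an ACC whose cells have size at most $d+1$, are closed under nonempty subsets, and satisfy $\mathrm{rk}(x)=|x|-1$. Its *vertex structure* has universe $S$. For each size $j$ and each attribute value, it has a $j$-ary relation containing all enumerations of the cells with that size and attribute. A vertex-colored graph is a $1$-complex whose edges share one attribute.

## 3 Topological isomorphism tests with joint substitution

Throughout, $\theta=(k,r,s)$ satisfies $k\ge2$ and $1\le s\le\min(k,r)$. For a tuple $\mathbf z$ and an index map $\pi$ on $[k]$, write $\mathbf z_\pi=(z_{\pi(1)},\dots,z_{\pi(k)})$. Call $\pi:[k]\to[k+r]$ *admissible* if its image has at most $s$ elements greater than $k$.

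> **The $\theta$-CCWL test.**
>
> 1. **Initialization.** For $\mathbf x\in\mathcal X^k$, set $\chi^{(0)}(\mathbf x)=\operatorname{atp}(\mathbf x)$.
> 2. **Update.** The *context* of $\mathbf z\in\mathcal X^{k+r}$ is
> $$\lambda^{(t)}(\mathbf z)=\big(\operatorname{atp}(\mathbf z),\ (\chi^{(t)}(\mathbf z_\pi))_{\pi\text{ admissible}}\big).$$
> Set
> $$\chi^{(t+1)}(\mathbf x)=\big(\chi^{(t)}(\mathbf x),\ \{\!\!\{\lambda^{(t)}(\mathbf{xy}):\mathbf y\in\mathcal X^r\}\!\!\}\big).$$
> 3. **Comparison.** Write $A\equiv_\theta B$ if $A$ and $B$ have the same multiset of colors in every round.

Colors are formal objects, so they can be compared across complexes. Below, "determines" always refers to a rule that is the same for all complexes.

**Lemma 3.1.**

(a) $\chi^{(t)}(\mathbf x)$ determines $\chi^{(t)}(\mathbf x_\tau)$ for every $\tau:[k]\to[k]$.

(b) $\chi^{(t+k)}(\mathbf x)$ determines the multiset of all round-$t$ colors of the complex.

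(c) In every round, $(k,2,1)$-CCWL and $k$-CCWL identify the same tuples. The same holds for $(k,2,2)$-CCWL and the test that adds the colors $\chi(\mathbf x[\alpha/i,\beta/j])$, $i<j$, to each entry of (2).

The proof is in Appendix A.

**Complexity.** For fixed $\theta$ and $n$ cells, a round colors $n^k$ tuples and inspects $n^{k+r}$ contexts. Joint substitution therefore changes the cost of a $k$-CCWL round by only a constant factor.

Write $\theta\preceq\theta'$ if $A\equiv_{\theta'}B$ implies $A\equiv_\theta B$ for all ACCs.

**Theorem 3.2 (Complete hierarchy).** We have $(k,r,s)\preceq(k',r',s')$ if and only if
$$k\le k',\qquad k+r\le k'+r',\qquad \min(s,\,k+r-k')\le s'.\tag{3}$$
If (3) fails, two uniform ACCs with ranks at most $1$ witness the failure.

**Proof sketch.** Under (3), quantifiers can be split so that one logic translates into the other. For each inequality, we build a pair of parity complexes that exploits its failure. Appendix D gives the full proof.

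In particular, distinct triples have distinct power, and
$$(k,1,1)\prec(k,2,1)\prec(k,2,2)\prec(k+1,1,1).$$
Moreover, $(k,2,2)\not\preceq(k,r,1)$ for every $r$. No number of separately substituted cells makes up for one joint substitution.

Next, let $v_d(\theta)$ be the least $m$ such that any two $d$-complexes with $\mathsf C_m$-equivalent vertex structures are $\theta$-equivalent.

**Theorem 3.3 (Exact simulation cost).** For every $d\ge1$,
$$v_d(k,r,s)=\begin{cases}(d+1)(k+1)+\max(r-2,0)&\text{if }s=1,\\ (d+1)(k+r)&\text{if }s\ge2.\end{cases}$$

**Proof sketch.** For $s=1$, the new cells interact only through atoms. Inclusion–exclusion reduces the update to connected configurations of simplices. Such a configuration either has few vertices or is tree-like. The lower bounds come from clique detection. Appendix E gives the full proof, and that of the next corollary.

**Corollary 3.4.** On vertex-colored graphs:

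(a) $\theta$-CCWL is at least as strong as $j$-WL if and only if $j\le k$.

(b) $j$-WL is at least as strong as $k$-CCWL if and only if $j\ge2k+1$. For $(k,2,2)$-CCWL, the condition is $j\ge2k+3$.

This corrects [ASG, Theorem D.2], which equates $k$-CCWL with $k$-WL on graphs. The strict growth of $k$-CCWL in $k$ is deduced there from that theorem. For $k\ge2$ it now follows from Theorem 3.2.

## 4 The matching counting logic

A *block* of a formula is a maximal subformula that begins with a quantifier. Every formula is a Boolean combination of atoms and blocks.

The logic $\mathsf{TC}[\theta]$ has arbitrarily many variable names. It contains the atoms and is closed under $\neg$ and $\wedge$. Let $\bar y$ list between $1$ and $r$ distinct variables. We may form $\exists^N\bar y\,\psi$, meaning that at least $N$ tuples $\bar y$ satisfy $\psi$, provided that:

- **(L1)** $\exists^N\bar y\,\psi$ has at most $k$ free variables;
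- **(L2)** each block of $\psi$ has at most $s$ free variables from $\bar y$.

**Proposition 4.1.** Consider formulas with free variables among $x_1,\dots,x_k$. At every quantifier depth, $\mathsf{TC}[k,1,1]$ has the same expressive power as $\mathsf C_{k+1}$ on cells, and $\mathsf{TC}[k,2,2]$ has the same expressive power as $\mathsf{TC}_{k+2}$.

Thus $\mathsf{TC}[k,2,1]$ is the fragment of $\mathsf{TC}_{k+2}$ in which no block directly under a pair quantifier has both of that quantifier's variables free.

**Theorem 4.2.** Let $A,B$ be ACCs, $\mathbf x\in\mathcal X_A^k$, $\mathbf x'\in\mathcal X_B^k$, and $t\geq0$. Then $\chi_A^{(t)}(\mathbf x)=\chi_B^{(t)}(\mathbf x')$ if and only if the two tuples satisfy the same $\mathsf{TC}[\theta]$ formulas of depth at most $t$. Moreover, $A\equiv_\theta B$ if and only if $A$ and $B$ satisfy the same $\mathsf{TC}[\theta]$ sentences.

This theorem concerns two fixed inputs. We can also describe what one network computes on all inputs. A *$\theta$-TNN* starts from features $h^{(0)}(\mathbf x)$ that depend only on $\operatorname{atp}(\mathbf x)$, and computes
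$$h^{(i+1)}(\mathbf x)=U_i\Big(h^{(i)}(\mathbf x),\ \mathrm{Agg}_i\{\!\!\{(\operatorname{atp}(\mathbf{xy}),(h^{(i)}((\mathbf{xy})_\pi))_{\pi\text{ admissible}}):\mathbf y\in\mathcal X^r\}\!\!\}\Big)$$
for arbitrary functions $U_i$ and $\mathrm{Agg}_i$. Its output is a Boolean function of the last feature. Following the notion of Cuenca Grau et al. (2025) for graphs, call the network *bounded* if, for some $K$, capping all multiplicities at $K$ never changes the value of any $\mathrm{Agg}_i$.

**Theorem 4.3.** Fix $\rho$ and $\ell$. A classifier of $k$-tuples of cells, defined on all ACCs, is computed by a bounded $\theta$-TNN with $t$ layers if and only if it is defined by a $\mathsf{TC}[\theta]$ formula of depth at most $t$.

**Proof sketch.** Conditions (L1) and (L2) say that the free variables of each block fit into an admissible tuple. One round therefore evaluates one layer of quantifiers. With capped multiplicities there are finitely many colors, and each has a defining formula. Appendix B proves all three statements of this section.

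**Limitations.** Theorem 4.3 does not cover unbounded aggregation, for which we characterize only the separation power. We also do not treat the local test $1$-CCWL, which [ASG] define separately.

## 5 The matching pebble game

> **The $\theta$-pebble game.** There are $k+r$ pebbles, each with one copy for $A$ and one for $B$. Initially, $k$ of them lie on $\mathbf x$ and $\mathbf x'$, and no pebble is *fresh*. A round has four steps.
>
> 1. Player I names $r$ pebbles, leaving at most $s$ fresh pebbles unnamed.
> 2. Player I chooses a set $P$ of $r$-tuples of cells in one complex. Player II chooses an equally large set $P'$ in the other.
> 3. Player I picks a tuple from $P'$. Player II picks a tuple from $P$.
> 4. The named pebbles move to these tuples and become the only fresh pebbles.
>
> Player II loses if she cannot answer, or if the pebbled tuples ever have different atomic types.

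For $r=s=2$, the restriction in Step 1 is vacuous, and we obtain the topological $(k+2)$-pebble game. Remark E.1 addresses the conventions of [ASG]. For $r=2$ and $s=1$, there is one additional rule: *Player I must move at least one of the two pebbles he moved in the previous round.*

**Theorem 5.1.** Player II wins the $t$-round $\theta$-pebble game from $(\mathbf x,\mathbf x')$ if and only if $\chi_A^{(t)}(\mathbf x)=\chi_B^{(t)}(\mathbf x')$.

**Proof sketch.** Player II maintains equal colors on every list of $k$ pebbles that contains at most $s$ fresh ones. Appendix C gives the full proof.

Combining this with Lemma 3.1, Proposition 4.1 and Theorem 4.2 gives two equivalences in place of (1).

**Corollary 5.2.** For every $k\ge2$, on all ACCs and round by round,
$$k\text{-CCWL}\ \equiv\ \mathsf{TC}[k,2,1]\ \equiv\ (k,2,1)\text{-pebble game},$$
$$(k,2,2)\text{-CCWL}\ \equiv\ \mathsf{TC}_{k+2}\ \equiv\ (k,2,2)\text{-pebble game}.$$

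The two lines differ even on graphs.

**Theorem 5.3.** For every $k\ge2$, there are two uncolored graphs that $k$-CCWL does not distinguish, but that disagree on a $\mathsf{TC}_{k+2}$ sentence with all thresholds equal to $1$. This holds with or without the anchor. Hence Theorem 5.2, Corollary 5.3 and Theorem 5.4 of [ASG] fail for every $k\ge2$.

The proof is in Appendix E. The gap in [ASG] is the last step of the induction for their Theorem 5.2. After pebbling $\alpha$ and $\beta$, Player I can lift two *old* pebbles. The remaining tuple is $\mathbf x[\alpha/i,\beta/j]$. Its color does not occur in (2), so the induction hypothesis does not apply.

**Example 5.4.** Let $k=2$. For edges $x_3,x_4$ of a graph, the $\mathsf{TC}_4$ formula
$$J(x_3,x_4)=\neg\exists(x_1,x_2)\Big(E^B(x_3,x_1)\wedge E^B(x_4,x_2)\wedge\neg\big(E^\uparrow(x_1,x_2)\wedge x_1\ne x_2\big)\Big)$$
says that their endpoints form a $4$-clique. Permuting variables defines $J(x_i,x_j)$ for all $i<j$. Then
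$$\exists(x_1,x_2)\,\exists(x_3,x_4)\Big(\bigwedge_iR_1(x_i)\wedge\bigwedge_{i<j}J(x_i,x_j)\Big)$$
says that the graph contains $K_8$. By Theorem 3.3, $2$-CCWL is bounded by $\mathsf C_6$ on graphs. Appendix E gives two $\mathsf C_7$-equivalent graphs on $512$ vertices, exactly one of which contains $K_8$.

## 6 Conclusion

The power of these higher-order networks depends on three resources: the number of cells stored, the number inspected in an update, and the number substituted jointly. Each choice has an exact logic and game, and (3) decides every comparison between two choices. The $k$-CCWL test is strictly weaker than $\mathsf{TC}_{k+2}$, and their simulation costs differ by $d+1$ variables in dimension $d$. Adding joint substitutions closes this gap at the same asymptotic cost per round.

## Appendix Overview

Appendices A–C prove the equivalences between tests, logics, networks and games. Appendix D proves the hierarchy. Appendix E treats simplicial complexes and graphs, including the counterexample.

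## A Basic properties of the tests

**Proof of Lemma 3.1.** (a) We use induction on $t$. The case $t=0$ is clear. Extend $\tau$ to a map $\hat\tau$ on $[k+r]$ that fixes every index above $k$. Then $\mathbf x_\tau\mathbf y=(\mathbf{xy})_{\hat\tau}$, and $\hat\tau\circ\pi$ is admissible whenever $\pi$ is. So $\lambda^{(t)}(\mathbf{xy})$ determines $\lambda^{(t)}(\mathbf x_\tau\mathbf y)$. This gives the second component of $\chi^{(t+1)}(\mathbf x_\tau)$. The induction hypothesis gives the first.

(b) A context reveals whether all entries of $\mathbf y$ are equal. By keeping only these contexts, we obtain from $\chi^{(t+1)}(\mathbf x)$ the multiset $\{\!\!\{\chi^{(t)}(\mathbf x[\alpha/i]):\alpha\in\mathcal X\}\!\!\}$ for each $i$. Starting from $\chi^{(t+k)}(\mathbf x)$, apply this for $i=1,\dots,k$ in turn. Every $k$-tuple is reached exactly once.

(c) Each tuple read in (2) equals $(\mathbf x\alpha\beta)_\pi$ for some admissible $\pi$. Conversely, let $\pi$ be admissible.

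- If $\pi$ uses neither new position, then $(\mathbf x\alpha\beta)_\pi$ is a reindexing of $\mathbf x$.
- If it uses exactly one, it omits some $i\in[k]$. The tuple is then a reindexing of $\mathbf x[\alpha/i]$ or $\mathbf x[\beta/i]$.
- If it uses both, which requires $s=2$, it omits some $i<j$ in $[k]$. The tuple is then a reindexing of $\mathbf x[\alpha/i,\beta/j]$.

The reindexing depends only on $\pi$. By (a), the two updates carry the same information whenever the previous colorings do. Induction on the round finishes the proof. ∎

## B Logic

**Proof of Proposition 4.1.** Let $r=s\in\{1,2\}$. A quantifier that binds $r$ of $k+r$ variables satisfies (L1), and (L2) is vacuous. This gives one inclusion.

For the other, when $r=2$, first replace each $\exists^Ny\,\psi$ by $\exists^N(y,z)(z=y\wedge\psi)$ with $z$ new. Then rename the bound variables from the outside in. By (L1), at each quantifier at least $r$ of the $k+r$ names are not in use as free variables. Neither step changes depth or thresholds. ∎

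For $K\ge1$, let $\chi_K^{(t)}$ be the coloring obtained when all multiplicities in the update are capped at $K$.

**Lemma B.1.** Fix $\rho,\ell,K$ and distinct variables $\bar u=(u_1,\dots,u_k)$.

(a) $\chi_K^{(t)}(\mathbf x)$ determines the truth at $\bar u=\mathbf x$ of every formula $\varphi(\bar u)\in\mathsf{TC}[\theta]$ with depth at most $t$ and thresholds at most $K$.

(b) $\chi_K^{(t)}$ takes finitely many values over all ACCs. Each value $c$ is defined on all ACCs by a formula $\varphi_c(\bar u)\in\mathsf{TC}[\theta]$ of depth at most $t$.

*Proof.* Both claims hold for $t=0$ by the definition of atomic types. Assume them for $t$.

(a) It suffices to treat a formula $\exists^N\bar y\,\psi$ of depth at most $t+1$. Rename $\bar y$ apart from $\bar u$, and pad it to length $r$ with new variables required to equal $y_1$.

At $\bar u\bar y=\mathbf{xy}$, the atoms of $\psi$ are decided by $\operatorname{atp}(\mathbf{xy})$. Each block of $\psi$ has at most $k$ free variables, of which at most $s$ lie in $\bar y$. List their positions in $\bar u\bar y$, and pad the list to length $k$ with the index $1$. This gives an admissible $\pi$, and by induction $\chi_K^{(t)}((\mathbf{xy})_\pi)$ decides the block.

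Hence the context decides $\psi$. Since $N\le K$, the capped multiplicities decide whether $\psi$ has at least $N$ solutions.

(b) There are finitely many contexts, and hence finitely many new colors. A context $\gamma=(a,(c_\pi)_\pi)$ is defined by
$$\psi_\gamma=\varphi_a(\bar u\bar y)\wedge\bigwedge_\pi\varphi_{c_\pi}((\bar u\bar y)_\pi),$$
where $\varphi_a$ is a quantifier-free definition of the atomic type $a$. Substituting variables without capture preserves (L1) and (L2). Each block of $\psi_\gamma$ has at most $s$ free variables from $\bar y$, so $\exists^N\bar y\,\psi_\gamma$ belongs to $\mathsf{TC}[\theta]$.

A new color consists of an old color $c$ and capped multiplicities $\mu(\gamma)$. It is defined by
$$\varphi_c\wedge\bigwedge_\gamma\exists^{\mu(\gamma)}\bar y\,\psi_\gamma\wedge\bigwedge_{\gamma:\,\mu(\gamma)<K}\neg\exists^{\mu(\gamma)+1}\bar y\,\psi_\gamma.\qquad∎$$

**Proof of Theorem 4.2.** For every $K\ge\max(|\mathcal X_A|,|\mathcal X_B|)^r$, capping has no effect on $A$ or $B$. Lemma B.1 therefore gives the statement about tuples.

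If $A\equiv_\theta B$, then for each $t$ some tuple of $A$ and some tuple of $B$ share a round-$t$ color. So $A$ and $B$ agree on all sentences.

Conversely, suppose that they agree on all sentences. Fix $t$, and let $c$ be a round-$(t+k)$ color that occurs in $A$. The sentence $\exists u_1\cdots\exists u_k\,\varphi_c$ shows that $c$ occurs in $B$. By Lemma 3.1(b), the round-$t$ multisets agree. ∎

**Proof of Theorem 4.3.** Suppose that a network is bounded by $K$. The capped multiplicity of a union of classes is determined by the capped multiplicities of those classes. By induction, $h^{(t)}$ is therefore a function of $\chi_K^{(t)}$. The classifier is then a finite disjunction of formulas from Lemma B.1(b).

Conversely, given a formula of depth at most $t$, choose $K\geq1$ at least as large as its thresholds. After numbering the finitely many colors, the computation of $\chi_K^{(t)}$ is itself a bounded $\theta$-TNN with $t$ layers. By Lemma B.1(a), its last feature decides the formula. ∎

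## C The game

**Proof of Theorem 5.1.** A *view* of a position is a list of $k$ placed pebbles, with repetitions allowed, that contains at most $s$ distinct fresh pebbles. Call a position *$t$-good* if the pebbled tuples have the same atomic type and every view has the same round-$t$ color in $A$ and $B$.

By Lemma 3.1(a), the initial position is $t$-good exactly when $\chi_A^{(t)}(\mathbf x)=\chi_B^{(t)}(\mathbf x')$. We show by induction that Player II survives $t$ rounds exactly from the $t$-good positions. This is clear for $t=0$, so let $t\geq1$.

*Suppose that the position is $t$-good.* Player I names $r$ pebbles. At most $k$ placed pebbles are unnamed, and at most $s$ of them are fresh. So they all occur in one view, with tuples $\mathbf a$ and $\mathbf a'$. These have equal round-$t$ colors. Hence there is a bijection $f:\mathcal X_A^r\to\mathcal X_B^r$ with
$$\lambda_A^{(t-1)}(\mathbf{ay})=\lambda_B^{(t-1)}(\mathbf a'f(\mathbf y))\quad\text{for all }\mathbf y.$$
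Player II answers $P$ by its image or preimage under $f$. She then answers Player I's tuple by its partner under $f$. The atomic types still agree, and each new view has the form $(\mathbf{ay})_\pi$ with $\pi$ admissible. So the new position is $(t-1)$-good.

*Suppose that the position is not $t$-good.* By induction we may assume that it is $(t-1)$-good. Then, for some view with tuples $\mathbf a,\mathbf a'$, some context $\gamma$ has greater multiplicity on one side.

At least $r$ pebbles lie outside this view, and at most $r$ pebbles are fresh. Player I can therefore name $r$ pebbles outside the view, including all fresh pebbles outside it. This choice is legal.

He lets $P$ be the set of all tuples with context $\gamma$ on the side where there are more of them. Any answer $P'$ contains a tuple with a different context, and he picks it. The two extended tuples now have different contexts. Each admissible reindexing of them is a view of the new position, so that position is not $(t-1)$-good. ∎

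## D The hierarchy

### D.1 The inequalities are sufficient

We use the standard decomposition of a tuple-counting quantifier (see Otto, 1997). For $N\ge1$,
$$\exists^N(y,\bar z)\,\psi\quad\Longleftrightarrow\quad\bigvee_{a_1+\dots+a_N=N}\ \bigwedge_{b=1}^N\exists^{a_b}y\,\exists^b\bar z\,\psi,\tag{4}$$
where the $a_b$ are nonnegative integers. To see this, let $n_b$ count the values of $y$ with at least $b$ extensions. Both sides say that $n_1+\dots+n_N\ge N$.

Assume (3). We translate $\mathsf{TC}[\theta]$ into $\mathsf{TC}[\theta']$ from the inside out. Each block becomes a Boolean combination of blocks with no additional free variables.

Given $\exists^N\bar y\,\psi$, use (4) to split off $\min(k'-k,|\bar y|-1)$ variables, one at a time. Every resulting quantified formula has at most $k'$ free variables. Quantifiers that bind one variable satisfy (L2) automatically.

If the innermost quantifier still binds several variables, it binds at most $k+r-k'\le r'$ of them. Each block below it has at most $\min(s,k+r-k')\le s'$ of these variables free. So the translation lies in $\mathsf{TC}[\theta']$, and Theorem 4.2 gives $\theta\preceq\theta'$.

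### D.2 Parity complexes

Let $H=(V,E)$ be a connected simple graph of minimum degree at least $3$. Write $E(v)$ for the set of edges at $v$. For $b\in\mathbb F_2^V$, define the uniform ACC $P(H,b)$ as follows.

- Its $0$-cells are the points $(e,i)\in E\times\mathbb F_2$. The *site* of $(e,i)$ is $e$.
- For each $v\in V$ and each $a:E(v)\to\mathbb F_2$ with $\sum_ea(e)=b(v)$, it has the $1$-cell $\{(e,a(e)):e\in E(v)\}$. Its site is $v$.

Attributes record sites, with one bit $P_z$ for each site $z$. Put $A=P(H,0)$ and $B_w=P(H,\mathbf 1_w)$ for $w\in V$.

For $U\subseteq V$, let
$$\sigma_U=\bigwedge_{v\in U}P_v(x_v)\ \wedge\bigwedge_{vv'\in E,\ v,v'\in U}E^\downarrow(x_v,x_{v'}).$$
A solution of $\sigma_V$ assigns one bit to each edge, with sum $b(v)$ at each vertex $v$. In $A$, the zero assignment is a solution. In $B_w$ there is none, because adding all the equations gives $0=1$.

Give each cell a *base* in $V$. For a $1$-cell, this is its site. For a point $(e,i)$, it is an endpoint of $e$, chosen once for each edge. We use two properties.

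- **(P1)** For every path from $w'$ to $w$ in $H$, there is a base-preserving isomorphism $B_{w'}\to B_w$ that fixes all cells whose base is off the path.
- **(P2)** $A$ and $B_w$ have the same cells with base different from $w$. Tuples of these cells have the same atomic type in both.

For (P1), exchange $(e,0)$ and $(e,1)$ for every edge $e$ of the path. This changes the parity only at the two ends.

For (P2), inclusion and lower adjacency depend only on the cells as sets, and no $1$-cells are upper adjacent. Since degrees are at least $3$, two points are upper adjacent exactly when they are equal or lie on distinct edges with a common endpoint. This condition does not depend on $b$.

A *$\theta$-escape* in $H$ assigns to each $O\subseteq V$ with $|O|\le k$ a nonempty connected set $h(O)\subseteq V\setminus O$, subject to the following condition. For every such $O$ and every $W\subseteq V$ with $|W|\le r$, there is a vertex $w'\notin O\cup W$ such that
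$$w'\in h(O')\quad\text{for all }O'\subseteq O\cup W\text{ with }|O'|\le k\text{ and }|O'\setminus O|\le s.\tag{5}$$

**Lemma D.1.** If $H$ has a $\theta$-escape, then $A\equiv_\theta B_w$. The same holds for any family of ACCs with bases satisfying (P1) and (P2).

*Proof.* We prove the following by induction on $t$. If $\mathbf x\in\mathcal X_A^k$ has set of bases $O$, and $w\in h(O)$, then
$$\chi_A^{(t)}(\mathbf x)=\chi_{B_w}^{(t)}(\mathbf x).$$
For $t=0$, this is (P2).

For the step, fix a sequence $\nu\in V^r$ of bases, and let $W$ be its set of entries. Choose $w'$ as in (5). Taking $O'=O$ gives $w'\in h(O)$. Apply (P1) to a path from $w'$ to $w$ inside $h(O)$. We obtain an isomorphism $g:B_{w'}\to B_w$ that fixes $\mathbf x$.

Since $w'\notin W$, the complexes $A$ and $B_{w'}$ have the same $r$-tuples $\mathbf y$ with base sequence $\nu$. For admissible $\pi$, the set of bases of $(\mathbf{xy})_\pi$ is one of the sets $O'$ in (5). By (P2) and the induction hypothesis,
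$$\lambda_A^{(t)}(\mathbf{xy})=\lambda_{B_{w'}}^{(t)}(\mathbf{xy})=\lambda_{B_w}^{(t)}(\mathbf x\,g(\mathbf y)).$$
Thus $g$ is a context-preserving bijection between the tuples with base sequence $\nu$ in $A$ and in $B_w$. Taking the union over all $\nu$ completes the induction.

Lemma 3.1(b) now gives $A\equiv_\theta B_w$. The choice of $w$ is immaterial by (P1). ∎

### D.3 The inequalities are necessary

Put $M=k'+r'+1\ge4$. For each way in which (3) can fail, we give a graph $H$ with a $\theta'$-escape and a $\mathsf{TC}[\theta]$ sentence expressing that $\sigma_V$ is solvable. Lemma D.1 and Theorem 4.2 then give $A\equiv_{\theta'}B_w$ and $A\not\equiv_\theta B_w$.

**Case 1: $k>k'$.** Take $H=K_{k,M}$, with one side equal to $[k]$. Its minimum degree is at least $3$, since $k\ge3$. The sentence is
$$\exists x_1\cdots\exists x_k\bigwedge_{v\notin[k]}\exists x_v\,\sigma_{[k]\cup\{v\}}.$$
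Deleting at most $k'$ vertices leaves $H$ connected, and $|V|>k'+r'$. So $h(O)=V\setminus O$ is a $\theta'$-escape.

**Case 2: $k+r>k'+r'$.** Take $H=K_{k+r}$, which has at least four vertices. The sentence is
$$\exists x_1\cdots\exists x_k\,\exists(x_{k+1},\dots,x_{k+r})\,\sigma_V.$$
Again $h(O)=V\setminus O$ is a $\theta'$-escape.

**Case 3: $\min(s,k+r-k')>s'$.** Put $p=s'+1$. Then $2\le p\le s\le\min(k,r)$ and $p\le k+r-k'$.

Start with a clique on the set $[k+r]$ of *hubs*. For every set $T$ of $p$ hubs, add $M$ disjoint *pockets* on $T$. A pocket consists of two new adjacent vertices, each joined to all of $T$. The resulting graph has minimum degree at least $3$. The sentence is
$$\exists x_1\cdots\exists x_k\,\exists(x_{k+1},\dots,x_{k+r})\Big(\sigma_{[k+r]}\wedge\bigwedge_T\ \bigwedge_{\{v,v'\}\text{ pocket on }T}\exists(x_v,x_{v'})\,\sigma_{T\cup\{v,v'\}}\Big).$$
Each pocket block binds $2\le r$ variables and has $p\le s$ free variables. So the sentence lies in $\mathsf{TC}[\theta]$.

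If $|O|\le k'$, at least $p$ hubs lie outside $O$. Let $h(O)$ be the component of $H-O$ that contains them.

Given $O$ and $W$, choose a set $T$ of $p$ hubs outside $O$. Since $|O\cup W|<M$, some pocket on $T$ avoids $O\cup W$. Let $w'$ be a vertex of this pocket. Any $O'\subseteq O\cup W$ with $|O'\setminus O|\le s'<p$ misses a hub of $T$, and $w'$ is adjacent to that hub. Hence $w'\in h(O')$ for all $O'$ required in (5), and $h$ is a $\theta'$-escape.

This completes the proof of Theorem 3.2. ∎

## E Simplicial complexes and the relation to Weisfeiler–Leman

Put $q=d+1$, and let $m$ be the value claimed in Theorem 3.3.

### E.1 Upper bound

Fix two $d$-complexes whose vertex structures are $\mathsf C_m$-equivalent. Consider functions on the $j$-tuples of vertices of both complexes, for $j\le m$. Call such a function *invariant* if tuples that satisfy the same $\mathsf C_m$ formulas receive the same value.

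Invariance is preserved by pointwise operations. It is also preserved by permuting, identifying or adding arguments, up to $m$ arguments in total. Finally, it is preserved by summing over one argument. Indeed, on the two finite structures each $\mathsf C_m$-type is defined by a single formula, so counting quantifiers specify how many extensions of each type a tuple has.

Represent a cell by any $q$-tuple that lists its vertices, with repetitions allowed. A function of cells then becomes a function of vertices. We give it the value $0$ if some $q$-tuple does not list a cell, and call the original function invariant if this one is. Summing over a cell preserves invariance: sum over its $q$ vertex arguments, dividing each term by the number of listings of that cell.

All atoms are invariant. Two distinct cells of equal size are upper adjacent exactly when their union is a cell with one more vertex. A cell is upper adjacent to itself exactly when some vertex extends it. The remaining atoms are quantifier-free in the listed vertices.

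We show by induction that $\chi^{(t)}$ is invariant. Summing the indicator of a color over all $k$ cells then gives the same number in both complexes, which proves $v_d(\theta)\le m$. For the inductive step, it suffices to show that for each context $\gamma$ the function
$$\mu_\gamma(\mathbf x)=\sum_{\mathbf y\in\mathcal X^r}\mathbf 1[\lambda^{(t)}(\mathbf{xy})=\gamma]$$
is invariant.

If $s\ge2$, then $m=q(k+r)$. The summand is an invariant function of $k+r$ cells, and we are done.

Now let $s=1$. Write $m=qk+u$, where $u=q+\max(r-2,0)$.

**Step 1: Reduction to connected configurations.** Each admissible reindexing involves at most one $y_a$. So the summand is a product of invariant functions $f_a(\mathbf x,y_a)$ for $a\in[r]$, and of indicators of atoms or negated atoms between distinct positions of $\mathbf y$.

Replace each negated atom by $1$ minus the atom, and expand. Each resulting sum factors over the connected components of the graph that its atoms form on $[r]$. It therefore suffices to prove the invariance of
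$$\sum_{y_1,\dots,y_j}\mathbf 1[\eta(y_1,\dots,y_j)]\prod_{a=1}^jf_a(\mathbf x,y_a),\tag{6}$$
where $j\le r$ and $\eta$ is a conjunction of binary atoms that connects all $j$ positions.

If a binary atom holds between two simplices, each has at most one vertex outside the other. So every solution of $\eta$ covers at most $q+j-1$ vertices. We split (6) according to the number of vertices covered.

**Step 2: Solutions covering $i\le u$ vertices.** Sum over the $i$-tuples of distinct vertices, and then over the finitely many ways to cover their positions by $j$ indexed nonempty sets of size at most $q$. This counts each solution $i!$ times. Each summand is an invariant function of $qk+i\le m$ vertices. So this part of (6) is invariant.

**Step 3: Solutions covering more than $u$ vertices.** Here necessarily $j=r\ge2$, and exactly $q+r-1$ vertices are covered.

Order the cells so that each cell after the first is linked by $\eta$ to an earlier one. The vertex count forces the first cell to have $q$ vertices, and every later cell to add a new vertex. A cell that is linked to a $q$-element cell, but is not contained in it, has $q$ elements and shares $q-1$ of them with that cell. By induction, we obtain:

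$(*)$ All cells have $q$ elements. Each cell after the first consists of one new vertex and $q-1$ vertices of a single earlier cell.

Between $q$-element cells, the binary atoms depend only on the size of the intersection. We may therefore group the solutions by the isomorphism type of the indexed set family $(y_1,\dots,y_r)$. Represent a type by subsets $D=(D_1,\dots,D_r)$ covering $[q+r-1]$. Its contribution to (6) is
$$\frac1{|\mathrm{Aut}(D)|}\sum_{\substack{\phi:[q+r-1]\to S\\ \phi\text{ injective}}}\ \prod_{a=1}^rf_a(\mathbf x,\phi(D_a)),$$
where $\mathrm{Aut}(D)$ consists of the permutations that preserve every $D_a$. Recall that $f_a$ vanishes on non-cells.

Write this sum as the sum over all $\phi$ minus the sum over non-injective $\phi$. A non-injective map uses at most $q+r-2=u$ vertices. After grouping these maps by their kernel, the second sum is invariant as in Step 2.

For the sum over all $\phi$, process the cells in the reverse of the order in $(*)$. The new vertex of the last cell occurs only in that cell's factor. Summing it out gives an invariant function of $\mathbf x$ and of $q-1$ vertices of an earlier cell. Multiply this function into the earlier cell's factor and repeat. Finally, sum over the vertices of the first cell. No step uses more than $qk+q\le m$ arguments, so the result is invariant.

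This proves the upper bound.

### E.2 Lower bound

Take $H=K_m$, noting that $m\ge6$. The map $h(O)=V\setminus O$ is an $(m-2,1,1)$-escape. By Lemma D.1, Theorem 4.2 and Proposition 4.1, the parity complexes $A$ and $B_w$ satisfy the same $\mathsf C_{m-1}$ sentences on cells.

From $A$ and $B_w$, form graphs $G_0$ and $G_1$, respectively. Their vertices are the $1$-cells, and two of these are adjacent if they intersect and have different sites. An $m$-clique is precisely a solution of $\sigma_V$. So $G_0$ contains $K_m$ and $G_1$ does not.

Let $\Delta_i$ be the $d$-complex of all cliques of size at most $q$ in $G_i$. Give each clique its set of sites as its attribute. The vertex structures of $\Delta_0$ and $\Delta_1$ are defined on the $1$-cells of $A$ and $B_w$ by the same quantifier-free formulas. They are therefore $\mathsf C_{m-1}$-equivalent. It remains to separate $\Delta_0$ from $\Delta_1$ in $\mathsf{TC}[\theta]$.

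Define
$$I_0(v,x)=(v=x)\wedge R_0(v),\qquad I_{i+1}(v,x)=\exists z\,(E^B(x,z)\wedge I_i(v,z)).$$
Then $I=\bigvee_{i=0}^dI_i$ says that $v$ is a vertex of $x$. The formula
$$J(x,y)=\neg\exists v\Big(I(v,x)\wedge\exists v'\big(I(v',y)\wedge\neg(E^\uparrow(v,v')\wedge v\ne v')\big)\Big)$$
says that $x$ and $y$ are disjoint and completely joined by edges. It belongs to $\mathsf{TC}[2,1,1]$. On $\Delta_0$ and $\Delta_1$, the sentence
$$\kappa_j=\exists x_1\cdots\exists x_k\,\exists(x_{k+1},\dots,x_{k+j})\Big(\bigwedge_iR_d(x_i)\wedge\bigwedge_{i<i'}J(x_i,x_{i'})\Big)$$
says that there is a clique of size $q(k+j)$.

If $s\ge2$, then $\kappa_r\in\mathsf{TC}[\theta]$ separates the two complexes. If $s=1$ and $r\le2$, then $\kappa_1$ does.

Finally, let $s=1$ and $r\ge3$, so that $m=qk+(d-1)+r$. Fix a set $Z$ of $d-1$ sites and $r$ further sites $z_1,\dots,z_r$. Use the prefix $\exists x_1\cdots\exists x_k\,\exists(y_1,\dots,y_r)$, followed by the conjunction of these conditions:

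- $R_d(x_i)$ for all $i$, and $J(x_i,x_{i'})$ for all $i<i'$;
- $J(x_i,y_a)$ for all $i,a$;
- $y_a$ has attribute $Z\cup\{z_a\}$ for all $a$;
- $E^\uparrow(y_a,y_{a'})$ for all $a<a'$.

Each block contains at most one $y_a$ free, so the sentence lies in $\mathsf{TC}[k,r,1]$. It holds in $\Delta_0$, where all cells can be chosen inside an $m$-clique.

Conversely, in any solution, every two cells $y_a,y_{a'}$ lie in a common clique. They therefore have the same vertices at the sites in $Z$. So $\bigcup_ay_a$ is a clique of size $d-1+r$. Together with the $x_i$, it forms an $m$-clique. The sentence therefore fails in $\Delta_1$.

This completes the proof of Theorem 3.3. ∎

### E.3 Graphs

**Proof of Corollary 3.4.** (b) Apply Theorem 3.3 with $d=1$, together with the equivalence of $j$-WL and $\mathsf C_{j+1}$. The sentences $\kappa_1$ and $\kappa_2$ use no attributes. So the lower bounds remain valid after all attributes are erased.

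(a) Restricting quantifiers to $R_0$ and expressing adjacency by $E^\uparrow(x,y)\wedge x\ne y$ translates $\mathsf C_{k+1}$ on graphs into $\mathsf{TC}[\theta]$. This settles $j\le k$.

For $j>k$, let $H=K_{k+1,\,k+r+1}$. It has the $\theta$-escape $h(O)=V\setminus O$. Replace each parity complex by its incidence graph, with vertices colored by site. The vertices keep their bases. An edge between a point and a $1$-cell receives the base of the $1$-cell.

The same exchanges of points prove (P1). Property (P2) holds because adjacency between vertices is membership of a point in a $1$-cell, no vertex is isolated, and the other binary atoms depend only on the cells as sets. By Lemma D.1, the two incidence graphs are $\theta$-equivalent.

Now take the sentence from Case 1 of Appendix D.3, with $k+1$ in place of $k$. Replace $E^\downarrow(x,y)$ by "$x$ and $y$ have a common neighbor". After reusing variables, this is a $\mathsf C_{k+2}$ sentence that separates the incidence graphs. So $(k+1)$-WL distinguishes them. ∎

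**Proof of Theorem 5.3.** Take the uncolored graphs $G_0,G_1$ of Appendix E.2 with $d=1$ and $m=2k+4$. Each has $m2^{m-2}$ vertices and is a uniform ACC.

They are $\mathsf C_{2k+3}$-equivalent, and $v_1(k,2,1)=2k+2$. By Lemma 3.1(c), $k$-CCWL does not distinguish them. In particular, some tuple of $G_0$ and some tuple of $G_1$ have the same stable color.

However, $\kappa_2$ holds in $G_0$ and fails in $G_1$. By the proof of Proposition 4.1, it is equivalent to a $\mathsf{TC}_{k+2}$ sentence with all thresholds equal to $1$. By Theorems 4.2 and 5.1, Player I wins the $(k,2,2)$-pebble game from every pair of tuples.

Adding the anchors gives two $1$-complexes whose vertex structures are still $\mathsf C_{2k+3}$-equivalent, since in the classical counting game Player II can match anchor with anchor. So Theorem 3.3 applies again. The sentence $\kappa_2$ still separates them once each $x_i$ is required to have the original attribute. ∎

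**Remark E.1.** In the main text of [ASG], Player I names his pebbles only when he places them, and Player II may choose her final pair from the whole complex. Their appendix requires her pair to lie in Player I's set, as we do. The counterexample works under either reading. The two complexes have equally many cells, so Player I can force a pebble pair onto any pair of cells by offering the set of all pairs in the other complex. This lets him follow $\kappa_2$, which has only thresholds $1$, until an atom differs. The counterexample also survives if atoms with a repeated argument are omitted: this can only weaken the test, and $\kappa_2$ does not use them.
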